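# Sliced Wasserstein Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein transfer learning uses source domains to improve a regression whose outputs are distributions on the real line. Its analysis depends on the convexity of the set of quantile functions. For multivariate outputs under the sliced Wasserstein metric this convexity is lost. We determine the minimax rate of the multivariate problem. In every dimension $d\ge2$, pooling $n$ fully observed responses from domains within discrepancy $\psi$ of the target gives squared error $\psi^{2/3}+n^{-1/2}$, compared with $\psi^2+n^{-1}$ on the line, and no procedure improves on the best such pool. The proof rests on a sharp stability theorem: under a lower bound on quantile slopes, projection onto the sliced Wasserstein space is unique and Hölder continuous with exponent exactly $1/3$. We also obtain the minimax rate for sliced Wasserstein barycenters, and dimension-free rates for responses observed as point clouds. Finally, we show that the univariate bias correction causes polynomial negative transfer when $d\ge2$, and we give a correction that avoids it.

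## 1 Introduction

Many studies record an entire distribution for each subject, and the population of interest often has few subjects. Zhang et al. (2025) proposed Wasserstein Transfer Learning (WaTL) for this situation. WaTL averages weighted quantile functions over the target and the sources, corrects the average with target data, and projects the result onto the set of quantile functions. That set is convex, so the projection cannot increase the error.

Distributions of several variables are just as common. Zhang et al. (2025) suggest treating them with the sliced Wasserstein metric and leave the theory open. The first two steps of WaTL can be carried out on the one-dimensional projections, or slices, of the responses. The difficulty is the third. An average of sliced quantile functions usually belongs to no distribution on $\mathbb R^d$. The estimand is then the projection of a point lying at a fixed positive distance from a nonconvex set. It need not be unique, and an accurate average need not give an accurate projection. The same difficulty arises for the sliced Wasserstein barycenter, where there are no covariates or sources.

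We analyze this projection and use the result to obtain the optimal rate of *Sliced Wasserstein Transfer Learning* (SWaTL). The exponents change between dimensions one and two, and then stay the same in all higher dimensions.

### 1.1 Contributions

**Methodology.** We give an estimator for a known informative set and an adaptive estimator. The second replaces the $L^2$ penalty of WaTL by an $L^1$ penalty. With the $L^2$ penalty, one source can raise the squared error from $n_0^{-1/2}$ to more than $n_0^{-1/3}$, where $n_0$ is the target sample size.

**Theoretical analysis.** Suppose domain $k$ has $n_k$ responses, $N_k$ draws per response, and discrepancy at most $\psi_k$ from the target $k=0$. We show that the minimax squared error has order
$$
\mathcal R=\min_{\emptyset\ne\mathcal A\subset\{0,\dots,K\}}\Big\{\max_{k\in\mathcal A}\big(\psi_k^{2/3}+N_k^{-1/2}\big)+\Big(\sum_{k\in\mathcal A}n_k\Big)^{-1/2}\Big\}.\tag{1}
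$$
For fully observed responses this holds up to constants for all $d\ge2$. For sampled responses it holds up to a logarithmic factor for all $d\ge3$. The constant in the upper bound does not otherwise involve $d$ once the constants in our conditions are fixed.

**Barycenters.** The minimax squared error for a sliced Wasserstein barycenter of $n$ fully observed distributions is of order $n^{-1/2}$. For $d\ge3$ this remains true for smooth densities bounded above and below on convex supports. We show that the barycenter of such densities can split into separated pieces whose masses must be estimated.

### 1.2 Related Work

**Transfer learning.** The closest work is Zhang et al. (2025), whose model, discrepancy and algorithmic outline we adopt. Their results are upper bounds for $d=1$. Minimax theory exists for sparse linear models (Li et al., 2022), functional means (Cai et al., 2024) and multi-source parametric models (Chakraborty and Maity, 2026). Our bias correction is a pointwise version of the limited translation rule of Efron and Morris (1971).

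**Distributional data analysis.** Sliced Wasserstein barycenters are due to Rabin et al. (2011) and Bonneel et al. (2015). Chen and Müller (2023) study sliced Wasserstein regression under further structural assumptions on the class of distributions. Park and Gaynanova (2026) handle multivariate responses through a nonparanormal model. On the line, Bigot et al. (2018) obtain the barycenter rate $n^{-1}$, and Peng et al. (2026) relate sparse sampling to binomial mixtures. We use that relation, with classical moment matching (Lepski et al., 1999), in the lower bound for sampled responses.

Carlier et al. (2024) prove Hölder stability of ordinary Wasserstein barycenters from strong convexity along mixtures, a principle that we also use. To our knowledge, neither the sharp stability exponent nor the minimax rate was known for sliced Wasserstein barycenters or regression.

## 2 Preliminaries

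### 2.1 Notations

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and $\sigma$ the uniform probability on the unit sphere. Let $\mathcal H=L^2(\sigma\otimes du)$, where $u\in(0,1)$, with inner product $\langle\cdot,\cdot\rangle$. For $g\in\mathcal H$ put
$$
\|g\|_*=\Big(\int\|g(\theta,\cdot)\|_\infty^2\,d\sigma(\theta)\Big)^{1/2},\qquad \mathcal Ig(\theta,u)=\int_0^ug(\theta,z)\,dz .
$$
The first coordinate vector is $e_1$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Sliced Wasserstein Space

Let $\mathcal W$ be the set of probability measures on $\mathbb B$. For $\mu\in\mathcal W$, let $F_\mu(\theta,\cdot)$ and $Q_\mu(\theta,\cdot)$ be the distribution function and left-continuous quantile function of $\theta\cdot Y$, where $Y\sim\mu$. The sliced Wasserstein and sliced Cramér metrics are
$$
d_{SW}(\mu,\mu')=\|Q_\mu-Q_{\mu'}\|_2,\qquad D^2(\mu,\mu')=\iint_{-1}^1(F_\mu-F_{\mu'})^2\,dt\,d\sigma .
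$$
Both induce weak convergence, under which $\mathcal W$ is compact. In each direction, the $L^1$ distance between quantile functions equals that between distribution functions. Hence
$$
d_{SW}^2(\mu,\mu')\le2\|Q_\mu-Q_{\mu'}\|_1\le2\sqrt2\,D(\mu,\mu').\tag{2}
$$
A *projection* of $f\in\mathcal H$ is a minimizer over $\mathcal W$ of $J_f(\mu)=\|Q_\mu-f\|_2^2$. Projections exist and can be chosen measurably. We write $\Pi f$ for any such choice.

### 2.3 Fréchet Regression

Let $(X,\nu)$ be a random element of $\mathbb R^p\times\mathcal W$, and fix $x\in\mathbb R^p$. The global Fréchet regression function (Petersen and Müller, 2019) is
$$
m_G(x)=\arg\min_{\mu\in\mathcal W}E\{s_G\,d_{SW}^2(\nu,\mu)\},\qquad s_G=1+(X-EX)^{\mathsf T}\operatorname{Var}(X)^{-1}(x-EX).
$$
Since $Es_G=1$, we have $m_G(x)=\Pi f$ with $f=E(s_GQ_\nu)$. Put $Z=(1,(X-x)^{\mathsf T})^{\mathsf T}$ and $M=E(ZZ^{\mathsf T})$. Then $s_G=\gamma^{\mathsf T}Z$ with $\gamma=M^{-1}e_1$. Without covariates, $s_G=1$ and $m_G$ is the sliced Wasserstein barycenter.

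## 3 Methodology

### 3.1 Setup

Domain $0$ is the target and domains $1,\dots,K$ are the sources. The domains are independent, and domain $k$ consists of $n_k$ independent copies of $(X^{(k)},\nu^{(k)})$. We observe $X_i^{(k)}$ and the empirical measure $\widehat\nu_i^{(k)}$ of $N_k$ conditionally independent draws from $\nu_i^{(k)}$. The value $N_k=\infty$ means that $\nu_i^{(k)}$ itself is observed.

Define $Z^{(k)},M_k,\gamma_k,f^{(k)}$ as in Section 2.3. Write $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$ and $n=\sum_{k=0}^Kn_k$. The estimand is $m=\Pi f^{(0)}$. As in Zhang et al. (2025), similarity is expressed by
$$
\|f^{(k)}-f^{(0)}\|_2\le\psi_k,\qquad\psi_0=0.\tag{3}
$$

Let $\widehat M_k$ be the sample version of $M_k$. With $R$ from Condition 1 below, set $\widehat\gamma_k=\widehat M_k^{-1}e_1$ if $\widehat M_k\succeq(2R)^{-1}I$, and $\widehat\gamma_k=0$ otherwise. Put
$$
\widehat f^{(k)}=\frac1{n_k}\sum_{i=1}^{n_k}\big(\widehat\gamma_k^{\mathsf T}Z_i^{(k)}\big)\,Q_{\widehat\nu_i^{(k)}} .
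$$

### 3.2 Sliced Wasserstein Transfer Learning

When the bounds $\psi_k$ are known, we pool the domains in a set attaining the minimum in (1).

> **Algorithm 1 (SWaTL).** Input: the data, $x$, and a nonempty set $\mathcal A\subset\{0,\dots,K\}$.
> 1. Pooling: $\widehat f_{\mathcal A}=n_{\mathcal A}^{-1}\sum_{k\in\mathcal A}n_k\widehat f^{(k)}$.
> 2. Projection: $\widehat m_{\mathcal A}=\Pi\widehat f_{\mathcal A}$.

### 3.3 Adaptive Selection of Informative Sources

When the bounds are unknown, we rank the sources as Zhang et al. (2025) do, and then apply a different bias correction.

> **Algorithm 2 (Adaptive SWaTL).** Input: the data, $x$, a level $\lambda>0$, and a number $L\le K$.
> 1. Selection: $\widehat{\mathcal A}$ consists of $0$ and the $L$ sources with the smallest $\|\widehat f^{(k)}-\widehat f^{(0)}\|_2$.
> 2. Pooling: compute $\widehat f_{\widehat{\mathcal A}}$.
> 3. Bias correction: $\widetilde f=\arg\min_{g\in\mathcal H}\big\{\|g-\widehat f^{(0)}\|_2^2+2\lambda\|g-\widehat f_{\widehat{\mathcal A}}\|_1\big\}$.
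> 4. Projection: $\widetilde m=\Pi\widetilde f$.

Step 3 clips the pooled estimate, at each $(\theta,u)$, to the interval $[\widehat f^{(0)}-\lambda,\widehat f^{(0)}+\lambda]$. Taking $L=K$ and the penalty $\lambda\|g-\widehat f_{\widehat{\mathcal A}}\|_2$ instead gives the *literal extension* of WaTL.

## 4 Theory

We first control the pooled estimator and then the projection.

**Condition 1.** For all $k$, we have $\|Z^{(k)}\|\le R$, $M_k\succeq R^{-1}I$ and $n_k>K$.

Let $U_{(1)}\le\dots\le U_{(N)}$ be uniform order statistics. Define $B_Ng(\theta,u)=Eg(\theta,U_{(\lceil Nu\rceil)})$ and $B_\infty g=g$. Then $E(Q_{\widehat\nu}\mid X,\nu)=B_NQ_\nu$.

**Lemma 1.** *Under Condition 1, $E\|\widehat f_{\mathcal A}-n_{\mathcal A}^{-1}\sum_{k\in\mathcal A}n_kB_{N_k}f^{(k)}\|_*\le Cn_{\mathcal A}^{-1/2}$, where $C$ depends only on $R$.*

The next two conditions concern only the target function $f=f^{(0)}$. They are required for all $\theta$ and all $0<u<u'<1$.

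**Condition 2.** $f(\theta,u')-f(\theta,u)\ge\kappa(u'-u)$, where $\kappa>0$.

**Condition 3.** $f(\theta,u')-f(\theta,u)\le\Lambda\int_u^{u'}dz/\{z(1-z)\}$.

*Remark 1.* Suppose the weights $s_G$ are nonnegative, as for barycenters. Then Condition 2 holds if the slices of the responses have densities at most $1/\kappa$. Condition 3 holds if the responses are log-concave, or have densities uniformly bounded above and below on convex supports. It is needed only for sampled responses. Without Condition 2, the estimand may fail to be unique (Section B.5). No regularity is assumed of $m$ itself.

**Lemma 2.** *The operator $B_N$ is a contraction of $\mathcal H$. If $f$ is bounded and nondecreasing in $u$, then $\|\mathcal I(B_Nf-f)\|_\infty\le2\|f\|_\infty N^{-1/2}$. If $f$ also satisfies Condition 3, then $\|\mathcal I(B_Nf-f)\|_\infty\le2\Lambda/N$.*

**Theorem 1.** *Let $f\in\mathcal H$ satisfy Condition 2. Then its projection is unique. If $\widehat f=f+g_1+g_2+g_3$ with $g_j\in\mathcal H$, every projection of $\widehat f$ satisfies*
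$$
D(\Pi\widehat f,\Pi f)\le C\Big\{\frac{\|g_1\|_*}{\kappa}+\Big(\frac{\|g_2\|_2}{\kappa}\Big)^{2/3}+\Big(\frac{\|\mathcal Ig_3\|_\infty}{\kappa}\Big)^{1/2}\Big\},
$$
*where $C$ is absolute. In particular,*
$$
d_{SW}(\Pi\widehat f,\Pi f)\le C\big(\|\widehat f-f\|_2/\kappa\big)^{1/3}.
$$
*For every $d\ge2$ and small enough $\kappa$, the exponent $1/3$ cannot be increased, even if $f$ and $\widehat f$ are both averages of sliced quantile functions.*

The three terms will account for noise, source bias and sampling bias, respectively.

**Theorem 2.** *Under (3) and Conditions 1–3,*
$$
Ed_{SW}^2(\widehat m_{\mathcal A},m)\le2\sqrt2\,ED(\widehat m_{\mathcal A},m)\le C\Big\{\max_{k\in\mathcal A}\big(\psi_k^{2/3}+N_k^{-1/2}\big)+n_{\mathcal A}^{-1/2}\Big\},
$$
*where $C$ depends only on $(R,\kappa,\Lambda)$. Without Condition 3, the bound holds with $N_k^{-1/4}$ in place of $N_k^{-1/2}$.*

Thus SWaTL attains the rate $\mathcal R$. Our main result is that this rate is optimal. In all lower bounds, $R$, $\Lambda$ and $1/\kappa$ are taken larger than a constant depending on $(d,p)$, and $c>0$ depends only on $(d,p)$.

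**Theorem 3.** *Let $d\ge2$ and $p\ge1$. Fix any $K$ and any $(n_k,N_k,\psi_k)_{k=0}^K$ with $n_k>K$ and $\psi_0=0$. Let $\mathcal P$ be the class of models satisfying (3) and Conditions 1 and 2. Then*
$$
\inf_{\widehat m}\sup_{\mathcal P}Ed_{SW}^2(\widehat m,m)\ge
\begin{cases}c\,\mathcal R&\text{if all }N_k=\infty,\\ c\,\mathcal R/\log^2(2n)&\text{in general.}\end{cases}
$$
*For $d\ge3$, the same bounds hold over the subclass that also satisfies Condition 3.*

With fully observed responses, a large source improves on the target-only rate exactly when $\psi\ll n_0^{-3/4}$. On the line, $\psi\ll n_0^{-1/2}$ suffices. By (2), $\mathcal R$ is also the minimax rate for $D$ and for the sliced 1-Wasserstein distance, with the same qualifications.

The next result concerns barycenters. Here SWaTL is the usual sliced Wasserstein barycenter of the $n$ observed measures.

**Theorem 4.** *Suppose there are no covariates or sources. Under Conditions 2 and 3, the empirical barycenter has squared risk at most $C(n^{-1/2}+N^{-1/2})$. Condition 3 is unnecessary when $N=\infty$. Conversely:*

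1. *For $d\ge2$, the minimax squared risk is at least $cn^{-1/2}$, even for fully observed responses with uniformly bounded densities. For $d\ge3$, these densities can be taken smooth and uniformly bounded below on convex supports.*
2. *For $d\ge3$, the minimax squared risk under Conditions 2 and 3 is also at least $cN^{-1/2}/\log^2(2n)$.*

Finally, we compare the two bias corrections.

**Theorem 5.** *Let all $N_k=\infty$.*

1. *Assume (3) and Conditions 1 and 2. Let $\lambda=C_0\sqrt{\log(en/n_0)/n_0}$, with $C_0=C_0(R)$ large enough. For every fixed nonempty $\mathcal A$,*
$$
Ed_{SW}^2(\widetilde m,m)\le C\min\Big\{\lambda,\ \max_{k\in\mathcal A}\psi_k^{2/3}+n_{\mathcal A}^{-1/2}+P(\widehat{\mathcal A}\ne\mathcal A)\Big\}.
$$
2. *Let $d\ge2$, $p\ge1$, $K=1$ and $n_1\ge n_0^2$. Suppose $\lambda\to0$ and $\lambda\sqrt{n_0}\to\infty$. There are models satisfying Conditions 1 and 2 with fixed constants for which the literal extension of WaTL has squared error at least $c\lambda^{2/3}$ with probability tending to one.*

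Part 1 shows that Algorithm 2 loses at most a logarithmic factor against the target-only rate, whichever sources it selects. With $L=K$ and a common unknown bound $\psi$, it attains $\mathcal R$ up to that factor. Part 2 covers the tuning $\lambda\asymp n_0^{-1/2+\epsilon}$, $0<\epsilon<1/2$, of Zhang et al. (2025).

## 5 Conclusion

Transfer learning extends to multivariate distributions under the sliced Wasserstein metric with no curse of dimensionality in the exponents. The univariate rates do not carry over, and the bias correction has to be changed.

Several questions remain. We have not determined the optimal dependence on $N_k$ without Condition 3, or when $d=2$. The proof of Theorem 3 uses a design in which some weights $s_G$ are negative, so the dependence on $\psi_k$ may improve when all weights are nonnegative. Our results are statistical and do not address the cost of computing the projection.

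## A Additional Notations

Since $Q_\mu(\theta,u)=1-\int_{-1}^11\{F_\mu(\theta,t)\ge u\}\,dt$, every $g\in\mathcal H$ satisfies
$$
\langle g,Q_\mu\rangle=\int\mathcal Ig(\theta,1)\,d\sigma-\iint_{-1}^1\mathcal Ig\big(\theta,F_\mu(\theta,t)\big)\,dt\,d\sigma.\tag{4}
$$
Also, $\|Q_\mu\|_2^2=d^{-1}\int\|y\|^2d\mu$ is linear in $\mu$.

Call $\mu$ *symmetric* if it is invariant under $y\mapsto-y$, and put $S_\mu(\theta,t)=\mu(|\theta\cdot y|>t)$. Call $g$ *odd* if $g(\theta,1-u)=-g(\theta,u)$ almost everywhere. An odd $g$ is determined by its *profile* $\phi(\theta,z)=g(\theta,1-z/2)$, $0<z<1$.

For symmetric $\mu$, the function $Q_\mu$ is odd with profile $\int_0^11\{S_\mu(\theta,t)>z\}\,dt$. Thus, for odd $g$ and symmetric $\mu$,
$$
\langle g,Q_\mu\rangle=\int\!\!\int_0^1\!\!\int_0^{S_\mu(\theta,t)}\phi(\theta,z)\,dz\,dt\,d\sigma.\tag{5}
$$

We use Le Cam's two-point bound. If two models have estimands $\mu_0,\mu_1$ and data laws within total variation $1/2$, then every estimator has squared risk at least $d_{SW}^2(\mu_0,\mu_1)/16$ under one of them.

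## B Proof

### B.1 Proof of Lemma 1

Let $Y_1,\dots,Y_j$ be independent, centered, left-continuous random functions on $(0,1)$ whose suprema and total variations are bounded by a constant. We claim that
$$
E\sup_u\Big|\sum_{i\le j}Y_i(u)\Big|^2\le Cj.\tag{6}
$$
Symmetrize with random signs $\varepsilon_i$ and condition on the $Y_i$. Each $Y_i$ can be written as $C\,E[\zeta_i1\{T_i<u\}]$, with independent pairs $(\zeta_i,T_i)\in[-1,1]\times[0,1)$. By Jensen's inequality it suffices to bound $E\sup_u|\sum_i\varepsilon_i\zeta_i1\{T_i<u\}|^2$. After conditioning on the pairs and ordering the $T_i$, Doob's inequality bounds this by $4j$.

Let $\widehat\Xi_k=n_k^{-1}\sum_iZ_i^{(k)}Q_{\widehat\nu_i^{(k)}}$, $\Xi_k=E\widehat\Xi_k$ and $\Delta_k=\widehat M_k-M_k$. Then $\gamma_k^{\mathsf T}\Xi_k=B_{N_k}f^{(k)}$ and $E\|\Delta_k\|^2\le C/n_k$. Applying (6) to each of the $p+1\le R^3$ coordinates gives $E\|\widehat\Xi_k-\Xi_k\|_*^2\le C/n_k$.

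The resolvent identity gives
$$
\|\widehat\gamma_k-\gamma_k\|\le C\|\Delta_k\|,\qquad\|\widehat\gamma_k-\gamma_k+M_k^{-1}\Delta_k\gamma_k\|\le C\|\Delta_k\|^2 .
$$
Both bounds also hold when $\widehat\gamma_k$ is set to zero, because then $\|\Delta_k\|\ge1/(2R)$. Consequently,
$$
\widehat f^{(k)}-B_{N_k}f^{(k)}=\gamma_k^{\mathsf T}(\widehat\Xi_k-\Xi_k)-(M_k^{-1}\Delta_k\gamma_k)^{\mathsf T}\Xi_k+\mathrm{rem}_k,\qquad E\|\mathrm{rem}_k\|_*\le C/n_k.
$$
Multiply by $n_k/n_{\mathcal A}$ and sum over $\mathcal A$. For each $\theta$, the linear terms form an average of $n_{\mathcal A}$ functions to which (6) applies. The remainders contribute at most $C|\mathcal A|/n_{\mathcal A}\le Cn_{\mathcal A}^{-1/2}$, since $n_k>K$ implies $n_{\mathcal A}\ge|\mathcal A|^2$. ∎

### B.2 Proof of Lemma 2

An order statistic with a uniformly chosen index is uniform, so Jensen's inequality gives the contraction property.

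Let $G_N$ be the empirical distribution function of the uniform sample. For $g(u)=1\{u>a\}$,
$$
\mathcal I(B_Ng-g)(u)=\beta(u,a):=E(u-G_N(a))_+-(u-a)_+\in[0,N^{-1/2}].
$$
Hence $\mathcal I(B_Nf-f)(\theta,u)=\int\beta(u,a)\,f(\theta,da)$, which proves the first bound.

The same formula for $g=\log$, together with $E\log U_{(j)}=-\sum_{i=j}^N1/i$, gives
$$
\int_0^1\beta(u,a)\frac{da}a=\int_0^1\min(1,u/t)\,dt-\frac1N\sum_{i=1}^N\min(1,Nu/i)\le\frac1N .
$$
The last step compares the integral of a monotone $[0,1]$-valued function with its Riemann sum. Since $\beta(u,a)=\beta(1-u,1-a)$, the same bound holds with $1-a$ in the denominator. Adding the two proves the second bound. ∎

### B.3 Proof of Theorem 1

By Condition 2, $u\mapsto2\mathcal If(\theta,u)-\kappa u^2$ is convex. Let $\mu_*$ be a projection of $f$. By (4) and the linearity of $\|Q_\mu\|_2^2$,
$$
J_f(\mu_*)\le J_f\big((1-\tau)\mu_*+\tau\mu\big)\le(1-\tau)J_f(\mu_*)+\tau J_f(\mu)-\kappa\tau(1-\tau)D^2(\mu,\mu_*).
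$$
Letting $\tau\downarrow0$ gives $J_f(\mu)-J_f(\mu_*)\ge\kappa D^2(\mu,\mu_*)$, which proves uniqueness.

Let $\widehat\mu=\Pi\widehat f$ and $D=D(\widehat\mu,\mu_*)$. Since $J_{\widehat f}(\widehat\mu)\le J_{\widehat f}(\mu_*)$,
$$
\kappa D^2\le2\langle g_1+g_2+g_3,\,Q_{\widehat\mu}-Q_{\mu_*}\rangle\le2\sqrt2\,\|g_1\|_*D+4\|g_2\|_2D^{1/2}+8\|\mathcal Ig_3\|_\infty .
$$
For $g_1$ we used that, in each direction, the $L^1$ distance of the quantile functions is at most $\sqrt2$ times the $L^2$ distance of the distribution functions. For $g_2$ we used Cauchy–Schwarz and (2). For $g_3$ we used (4).

One of the three terms on the right is at least $\kappa D^2/3$, which gives the stated bound. Taking $g_1=g_3=0$ and using (2) gives the exponent $1/3$. Its sharpness is proved in Section B.6. ∎

### B.4 Proof of Theorem 2

Write $\widehat f_{\mathcal A}-f^{(0)}=g_1+g_2+g_3$, where $g_1$ is the difference in Lemma 1 and
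$$
g_2=\sum_{k\in\mathcal A}\frac{n_k}{n_{\mathcal A}}B_{N_k}(f^{(k)}-f^{(0)}),\qquad g_3=\sum_{k\in\mathcal A}\frac{n_k}{n_{\mathcal A}}(B_{N_k}f^{(0)}-f^{(0)}).
$$
By Lemma 2, $\|g_2\|_2\le\max_{\mathcal A}\psi_k$ and $\|\mathcal Ig_3\|_\infty\le C\max_{\mathcal A}N_k^{-1}$. Without Condition 3, the latter bound is $C\max_{\mathcal A}N_k^{-1/2}$, since $\|f^{(0)}\|_\infty\le R^2$. Theorem 1 and Lemma 1 complete the proof. ∎

### B.5 Proof of Theorem 3

We first construct a barycenter with a gap in its support. We then show that a perturbation concentrated near the quantile level of the gap moves this barycenter by much more than its $L^2$ norm.

#### B.5.1 A barycenter with a gap

**The limiting potential.** Call the set of unit vectors orthogonal to $e_1$ the *equator*. Let $V_w$ be uniform on $\{\pm e_1\}$ with probability $w$, and uniform on the equator otherwise. Put
$$
a_w(\theta)=E|\theta\cdot V_w|,\qquad\Phi_w(y)=\frac{\|y\|^2}d-2\int a_w(\theta)\,|\theta\cdot y|\,d\sigma .
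$$
For unit vectors $v,v'$, the formula for the absolute product moment of a bivariate normal gives
$$
d\int|\theta\cdot v||\theta\cdot v'|\,d\sigma=\varrho(v\cdot v'),\qquad\varrho(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{j\ge0}\varrho_jt^{2j}.\tag{7}
$$
All $\varrho_j$ are positive, because $\varrho(0)>0$ and $\varrho''(t)=\frac2\pi(1-t^2)^{-1/2}$. Also $2/\pi\le\varrho\le1$.

If $\|y\|=\rho$ and $y_1^2=\rho^2s$, then $d\cdot\Phi_w(y)=\rho^2-2\rho h_w(s)$, where
$$
h_w(s)=w\varrho(\sqrt s)+(1-w)E\varrho(\sqrt{1-s}\,\zeta)
$$
and $\zeta$ is the second coordinate of a uniform point on the equator. By (7), $h_w$ is strictly convex on $[0,1]$. The difference $h_w(1)-h_w(0)$ is affine and strictly increasing in $w$, and it vanishes at some $w_*\in(0,1)$.

Put $\rho_*=h_{w_*}(0)\in[2/\pi,1]$. The minimizers of $\Phi_{w_*}$ are then exactly the two poles $\pm\rho_*e_1$ and the equator scaled by $\rho_*$. Let $\mu_{\rm pol}$ and $\mu_{\rm eq}$ be the uniform laws on these two sets. The function $\dot\Phi=\partial_w\Phi_w$ does not depend on $w$. It is constant on each set and strictly smaller at the poles.

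This also proves the nonuniqueness claimed in Remark 1. Take the responses $(\delta_V+\delta_{-V})/2$ with $V=V_{w_*}$. By (4), the objective is convex, so symmetrizing does not increase it. By (5), it equals $\int\Phi_{w_*}d\mu$ plus a constant on symmetric measures. Thus $\mu_{\rm pol}$ and $\mu_{\rm eq}$ are both barycenters.

**The responses.** Fix a small $\eta>0$ and a symmetric random variable $T\in[-1,1]$ as follows.

- If $d\ge3$, $T$ has a smooth positive density on $[-1,1]$ and $P(|T|<1-\eta)\le\eta$.
- If $d=2$, $T$ is uniform on $\{1-\eta\le|t|\le1\}$.

For a unit vector $v$, let $\nu_v$ be the law of $(1-\eta)Tv+\eta W$, where $W$ is independent of $T$ and uniform on the unit ball of $v^\perp$. Also define
$$
\nu_{u,v}=(1-u)\delta_0+\tfrac u2(\delta_v+\delta_{-v}).
$$
The profile of $Q_{\nu_{u,v}}$ is $|\theta\cdot v|\,1\{z<u\}$.

Let $\alpha\in\{0,\eta\}$. The population $P_w$ draws $\nu_{V_w}$ with probability $1-\alpha$. Otherwise it draws $\nu_{U,V}$, with $U$ and $V$ independent and uniform on $(0,1)$ and the sphere. Let $f_w=E_{P_w}Q_\nu$. This function is odd; denote its profile by $\phi_w$. It has two properties.

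**(P1)** The function $f_w$ satisfies Condition 2, and also Condition 3 if $d\ge3$. Its profile is locally Lipschitz in $z$, with $|\partial_z\phi_w|\le C/\min(z,1-z)$. The constants may depend on $d$ and $\eta$, but not on $w$.

Indeed, the densities of the $\nu_v$, and hence of their slices, are uniformly bounded. This gives Condition 2. For a log-concave density $\pi$ on $[-1,1]$ with distribution function $F$, the function $\pi\circ F^{-1}$ is concave (Bobkov, 1996) and has supremum at least $1/2$. Hence $\pi\ge\frac12\min(F,1-F)$.

This inequality applies to slices of the uniform law on a convex subset of $\mathbb B$. With another constant, it survives multiplication of the density by a function bounded above and away from zero. It also passes from a variable to its absolute value, since distance to the nearest integer is subadditive. For $d\ge3$, apply these facts to the cylinder supporting $\nu_v$. For $d=2$, apply them to one of its two rectangles, which gives the same law of $|\theta\cdot y|$. The three-point laws contribute a function linear in $u$. This proves (P1).

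In particular, the monotone function $\phi_w(\theta,\cdot)$ extends continuously to $[0,1]$.

**(P2)** We have $|\phi_w(\theta,z)-a_w(\theta)|\le4\eta$ for $z<1-\eta$, and for all $z\in[0,1]$ if $d=2$.

Indeed, under $\nu_v$ we always have $|\theta\cdot y|\le|\theta\cdot v|+\eta$, and we have $|\theta\cdot y|\ge|\theta\cdot v|-3\eta$ when $|T|\ge1-\eta$. The three-point laws change the profile by at most $\eta$.

Let $\mu_w=\Pi f_w$, and define $\mathsf P=\{y\in\mathbb B:|y_1|>1/2\}$ and $\mathsf E=\{y\in\mathbb B:|y_1|<1/10\}$.

**Lemma 3.** *For either choice of $\alpha$ and all small $\eta$, there is a compact interval $I\subset(0,1)$ such that $\mu_w$ is symmetric and $\mu_w(\mathsf P\cup\mathsf E)=1$ for all $w\in I$. Moreover, $w\mapsto\mu_w(\mathsf P)$ takes every value in $[1/4,3/4]$ on $I$.*

*Proof.* By uniqueness, $\mu_w$ is invariant under all orthogonal maps preserving $\{\pm e_1\}$. In particular, it is symmetric. By (5) and (P2), for symmetric $\mu$ the quantity $J_{f_w}(\mu)-\|f_w\|_2^2$ is within $10\eta$ of $\int\Phi_wd\mu$. Thus
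$$
\int\Phi_w\,d\mu_w\le\min_{\mathbb B}\Phi_w+20\eta.\tag{8}
$$
If $\eta\to0$ and $w\to w_*$, every weak limit of $\mu_w$ is therefore of the form $q\mu_{\rm pol}+(1-q)\mu_{\rm eq}$.

Fix a continuous $\chi:\mathbb B\to[0,1]$ equal to $1$ on $\mathsf P$ and $0$ on $\mathsf E$. Put $q(w)=\int\chi\,d\mu_w$. This is continuous in $w$ by the bound in Theorem 1. At $w=w_*+\sqrt\eta$, inequality (8) gives
$$
\int\dot\Phi\,d\mu_w\le\dot\Phi(\rho_*e_1)+20\sqrt\eta .
$$
Hence $q(w_*+\sqrt\eta)\to1$ as $\eta\to0$. In the same way, $q(w_*-\sqrt\eta)\to0$. Let $I$ run from $w_*-\sqrt\eta$ to the first subsequent point where $q(w)=3/4$. It remains to show that, for small $\eta$, $\mu_w(\mathsf P\cup\mathsf E)=1$ throughout $I$.

Use (5) to differentiate $J_{f_w}$ at $\mu_w$ along the mixture toward $(\delta_y+\delta_{-y})/2$. The derivative is $\Psi_w(y)-\int\Psi_wd\mu_w$, where
$$
\Psi_w(y)=\frac{\|y\|^2}d-2\iint_0^{|\theta\cdot y|}\phi_w\big(\theta,S_{\mu_w}(\theta,t)\big)\,dt\,d\sigma .
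$$
This derivative is nonnegative for all $y\in\mathbb B$. Therefore $\mu_w$ is concentrated on the minimizers of $\Psi_w$.

Suppose the assertion fails along a sequence $\eta\to0$, $w\in I$. Pass to a subsequence on which $\mu_w$ converges. Its limit has $q\le3/4$.

If $d\ge3$, every hyperplane $\theta^\perp$ meets the equator. Hence $\mu_{\rm eq}(|\theta\cdot y|<t)>0$ for all $\theta$ and $t>0$. The portmanteau theorem gives $\limsup S_{\mu_w}(\theta,t)<1$. By (P2),
$$
\phi_w\big(\theta,S_{\mu_w}(\theta,t)\big)\to a_{w_*}(\theta).
$$
If $d=2$, this convergence follows directly from (P2). In both cases, dominated convergence gives $\Psi_w\to\Phi_{w_*}$ uniformly on $\mathbb B$.

The compact set $\mathbb B\setminus(\mathsf P\cup\mathsf E)$ contains no minimizer of $\Phi_{w_*}$. So it eventually contains no minimizer of $\Psi_w$, a contradiction. ∎

From now on $\eta$ is fixed, depending only on $d$. If $\|\theta-e_1\|\le1/10$, then
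$$
|\theta\cdot y|>2/5\ \text{ on }\mathsf P,\qquad|\theta\cdot y|<1/5\ \text{ on }\mathsf E.\tag{9}
$$

#### B.5.2 Perturbing at the level of the gap

Take $\alpha=\eta$ and choose $w\in I$ with $\mu_w(\mathsf P)=1/2$. Write $P,f,\mu$ for $P_w,f_w,\mu_w$. For a spherical cap $O$, put $a_O(\theta)=\sigma(O)^{-1}\int_O|\theta\cdot v|\,d\sigma(v)$. Let $g_\xi$ be the odd function with profile $a_O(\theta)\xi(z)$.

**Lemma 4.** *There are a cap $O$ and constants $c,\delta_0>0$ with the following property. If $\xi$ is 1-Lipschitz, vanishes outside $[\frac12-\delta_0,\frac12+\delta_0]$, and satisfies $\xi(\frac12)=\|\xi\|_\infty=\epsilon>0$, then*
$$
d_{SW}\big(\Pi(f+g_\xi),\mu\big)\ge c\,\epsilon^2/\|\xi\|_2 .
$$

*Proof.* Let $\mu_{\mathsf P},\mu_{\mathsf E}$ be the conditional laws of $\mu$ on the two sets, and put $\mu^\tau=(\frac12+\tau)\mu_{\mathsf P}+(\frac12-\tau)\mu_{\mathsf E}$. Then $S_{\mu^\tau}=S+\tau\dot S$, where $S=S_\mu$ and $\dot S=S_{\mu_{\mathsf P}}-S_{\mu_{\mathsf E}}$. We have $|\dot S|\le2\min(S,1-S)$.

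By (P1), for $|\tau|\le1/4$ the function $\tau\mapsto\phi_w(\theta,S+\tau\dot S)\dot S$ is Lipschitz, uniformly in $(\theta,t)$. By (5), $\tau\mapsto J_f(\mu^\tau)$ therefore has a Lipschitz derivative. It is minimized at zero, so
$$
J_f(\mu^\tau)-J_f(\mu)\le C\tau^2,\qquad|\tau|\le1/4.\tag{10}
$$

Define the even function $\omega(\theta)=\int_0^11\{S=\frac12\}\dot S\,dt$. For $\theta$ as in (9), we have $\dot S\ge0$ for all $t$, while $S=\frac12$ and $\dot S=1$ for $t\in(\frac15,\frac25)$. Thus $\omega\ge1/5$ on a set of positive measure. By (7),
$$
d\int\Big(\int|\theta\cdot v|\,\omega(\theta)\,d\sigma(\theta)\Big)^2d\sigma(v)=\sum_{j\ge0}\varrho_j\Big\|\int\theta^{\otimes2j}\omega\,d\sigma\Big\|^2>0,
$$
because a nonzero even function cannot be orthogonal to all even polynomials. By continuity in $v$, some cap $O$ has $c_1:=|\int a_O\,\omega\,d\sigma|>0$. Choose $\delta_0\le1/4$ so that the set $\{(\theta,t):0<|S-\frac12|\le\delta_0\}$ has measure at most $c_1/2$.

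Put $H(\tau)=\langle g_\xi,Q_{\mu^\tau}\rangle$. By (5), $H'$ is 1-Lipschitz and
$$
|H'(0)|=\Big|\iint a_O(\theta)\,\xi(S)\,\dot S\,dt\,d\sigma\Big|\ge c_1\epsilon/2 .
$$
Take $\tau$ with the sign of $H'(0)$, and with $|\tau|$ a small constant multiple of $\epsilon$. Then (10) gives
$$
J_{f+g_\xi}(\mu)-J_{f+g_\xi}(\mu^\tau)\ge c_1\epsilon|\tau|-(C+1)\tau^2\ge c\epsilon^2 .
$$
Let $\mu'=\Pi(f+g_\xi)$. Since $\mu'$ minimizes $J_{f+g_\xi}$ and $\mu$ minimizes $J_f$,
$$
c\epsilon^2\le J_{f+g_\xi}(\mu)-J_{f+g_\xi}(\mu')\le2\langle g_\xi,Q_{\mu'}-Q_\mu\rangle\le2\|\xi\|_2\,d_{SW}(\mu',\mu).\qquad∎
$$

For $0<\delta\le\delta_0$ and an odd integer $r=2\ell+1$, set $h=\delta/r$ and
$$
\xi(z)=c_0h\sum_{i=-\ell}^{\ell}(-1)^i\,\frac{\binom{2\ell}{\ell+i}}{\binom{2\ell}{\ell}}\Big(1-\Big|\frac{z-1/2}h-2i\Big|\Big)_+ .
$$
The tents have disjoint interiors. Thus $\xi$ is $c_0$-Lipschitz, is supported on $|z-\frac12|\le\delta$, and has $\xi(\frac12)=\|\xi\|_\infty=c_0h$.

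Fix $c_0\le\eta\,\sigma(O)$ to be at most a quarter of the constant $\kappa$ in (P1). Then $f+g_\xi$ satisfies Condition 2, and Condition 3 if $d\ge3$, with constants independent of $\delta$ and $r$. Since $\|\xi\|_2^2\le rh^3$, Lemma 4 yields
$$
\|g_\xi\|_2\le\delta^{3/2},\qquad\|\xi'\|_1\le2\delta,\qquad d_{SW}^2\big(\Pi(f+g_\xi),\Pi f\big)\ge c\,\delta/r^2.\tag{11}
$$
Finally, $\xi'$ is orthogonal to all polynomials of degree less than $r$. This follows by integration by parts, since $\xi$ is a finite difference of order $2\ell$.

#### B.5.3 Proof of Theorem 3 given Lemmas 3 and 4

Define the probability densities $\pi_0=|\xi'|/\|\xi'\|_1$ and $\pi_1=\pi_0-2\xi'$. Let $T_j$ be the law of $\nu_{U,V}$ when $U\sim\pi_j$ and $V$ is independent and uniform on $O$.

Let $X=x-2e_1+\varepsilon$, with $\varepsilon$ uniform on $\{\pm1\}^p$. Then $s_G=1+2\varepsilon_1$, and the covariate bounds of Condition 1 hold. For $j=0,1$, define a law $\mathcal F_j$ of $(X,\nu)$ by
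$$
\nu\mid X\sim\tfrac23P+\tfrac13T_j\quad\text{if }\varepsilon_1=1,\qquad\nu\mid X\sim T_0\quad\text{if }\varepsilon_1=-1.
$$
Under $\mathcal F_j$,
$$
E(s_GQ_\nu)=f+\tfrac12\big(E_{T_j}Q_\nu-E_{T_0}Q_\nu\big)=f+j\,g_\xi .
$$

We need two bounds on the information in one observation. First, for any $N\le\infty$, data processing bounds the Kullback–Leibler divergence by
$$
\chi^2(\pi_1,\pi_0)=4\|\xi'\|_1^2\le16\delta^2.\tag{12}
$$

Second, suppose $\delta\le N^{-1/2}/4$. Draws from $\nu_{U,V}$ depend on $U$ only through the variables $z_i\in\{\pm1\}$ that record whether each draw is nonzero. Given $U=u$, their density with respect to uniform signs is $\prod_{i\le N}\{1+(2u-1)z_i\}$. Expand this product in the orthonormal monomials and use the vanishing moments of $\xi'$. The total variation between the two laws of one observation is at most
$$
\Big[\sum_{j\ge r}\binom Nj\Big(\int(2u-1)^j\xi'(u)\,du\Big)^2\Big]^{1/2}\le2\delta\Big[\sum_{j\ge r}(4N\delta^2)^j\Big]^{1/2}\le2^{-r}.\tag{13}
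$$

Note that $\mathcal R\le2$. Set $\delta=c_2\mathcal R$, where $c_2\le\min(1/64,\delta_0/2)$. Take $r=1$ if all $N_k=\infty$. Otherwise let $r$ be the least odd integer with $2^r\ge8n$. Put
$$
\mathcal A_*=\{k:\psi_k^{2/3}+N_k^{-1/2}<\mathcal R/2\}.
$$
By the definition of $\mathcal R$, we have $n_{\mathcal A_*}\le4/\mathcal R^2$.

In the first model, all domains have law $\mathcal F_0$. In the second, the domains with $\psi_k^{2/3}<\mathcal R/4$, including the target, switch to $\mathcal F_1$. By (11), both models satisfy (3). Both therefore belong to $\mathcal P$, and both satisfy Condition 3 if $d\ge3$.

A switched domain either lies in $\mathcal A_*$ or has $N_k^{-1/2}\ge\mathcal R/4$, in which case (13) applies. The second case cannot occur when all $N_k=\infty$. By Pinsker's inequality, (12) and (13), the total variation between the data laws is at most
$$
(8n_{\mathcal A_*}\delta^2)^{1/2}+1/8\le1/2 .
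$$
Le Cam's bound and (11) give a risk of at least $c\mathcal R/r^2$. ∎

### B.6 Proof of Theorem 4 and of Sharpness in Theorem 1

The upper bound is Theorem 2 with $K=0$ and $Z=1$.

For part 1, use Lemma 3 with $\alpha=0$. The responses $\nu_v$ then have the stated regularity. Divide $I$ into $\lceil C\sqrt n\rceil$ equal intervals. For some adjacent endpoints $w,w'$,
$$
|\mu_w(\mathsf P)-\mu_{w'}(\mathsf P)|\ge cn^{-1/2},
$$
because the masses at the two ends of the interval $I$ constructed above differ by at least $1/2$.

For $\theta$ as in (9), the profiles of $Q_{\mu_w}$ and $Q_{\mu_{w'}}$ differ by at least $1/5$ at every level strictly between these two masses. Hence $d_{SW}^2(\mu_w,\mu_{w'})\ge cn^{-1/2}$. The populations arise from Bernoulli laws with parameters $w,w'$ through a common kernel. For large $C$, their $n$-fold products are therefore within total variation $1/2$, and Le Cam's bound applies.

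For the remaining claims, return to the population $P$ of Section B.5.2. Its three-point component has density $\eta$ in $(u,v)$ with respect to $du\,d\sigma(v)$. Add $-\xi'(u)1_O(v)/\sigma(O)$ to this density. Since $c_0\le\eta\,\sigma(O)$ and $\int\xi'=0$, the result is a probability law $P'$, and $E_{P'}Q_\nu=f+g_\xi$.

Taking $r=1$ in (11) gives two averages of sliced quantile functions at distance at most $\delta^{3/2}$ whose projections are at distance at least $c\delta^{1/2}$. Letting $\delta\to0$ proves the sharpness in Theorem 1.

For part 2, take $\delta=\delta_0N^{-1/2}$ and the least odd $r$ with $2^r\ge8n$. The bound (13) applies to $P$ and $P'$, so (11) and Le Cam's bound give the result. ∎

### B.7 Proof of Theorem 5

Write $E_0=\widehat f^{(0)}-f^{(0)}$. In the notation of Section B.1,
$$
\|E_0(\theta,\cdot)\|_\infty\le C\big(\|\Delta_0\|+\|(\widehat\Xi_0-\Xi_0)(\theta,\cdot)\|_\infty\big).
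$$
The right side has mean at most $Cn_0^{-1/2}$, and replacing one observation changes it by at most $C/n_0$. McDiarmid's inequality gives $P(\|E_0(\theta,\cdot)\|_\infty>t)\le Ce^{-cn_0t^2}$. Integrating this tail shows that, for large $C_0$,
$$
E\|(|E_0|-\lambda)_+\|_*^2\le Cn_0^{-1}e^{-cn_0\lambda^2}\le C/n.\tag{14}
$$

Clipping to an interval is 1-Lipschitz. Hence, pointwise,
$$
|\widetilde f-f^{(0)}|\le|E_0|+\lambda,\qquad|\widetilde f-f^{(0)}|\le|\widehat f_{\widehat{\mathcal A}}-f^{(0)}|+(|E_0|-\lambda)_+ .
$$
The first inequality, Theorem 1 and (2) give the bound $C\lambda$.

On the event $\widehat{\mathcal A}=\mathcal A$, take $g_1,g_2$ from Section B.4. By the second inequality, $\widetilde f-f^{(0)}$ is the sum of a function dominated by $|g_1|+(|E_0|-\lambda)_+$ and a function dominated by $|g_2|$. Apply Theorem 1, Lemma 1 and (14). Off this event, the squared error is at most $4$. This proves part 1.

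For part 2, give the target the law $\mathcal F_0$ and the source the law $\mathcal F_1$ of Section B.5.3, with $r=1$ and $\delta=(\lambda/4)^{2/3}$. Let $\widehat f$ be the pooled estimate. The correction with the $L^2$ penalty returns $\widehat f$ unchanged whenever $\|\widehat f-\widehat f^{(0)}\|_2\le\lambda/2$. This has probability tending to one, since (11) and Lemma 1 give
$$
\|\widehat f-\widehat f^{(0)}\|_2\le\lambda/4+O_p(n_0^{-1/2}).
$$
Since $n_1\ge n_0^2$, we also have $\|\widehat f-(f+g_\xi)\|_*=O_p(n_0^{-1})$. Theorem 1 then gives
$$
d_{SW}^2\big(\Pi\widehat f,\Pi(f+g_\xi)\big)=O_p(n_0^{-1})=o_p(\delta).
$$
By (11) and the triangle inequality, $d_{SW}^2(\Pi\widehat f,\Pi f)\ge c\lambda^{2/3}$ with probability tending to one. ∎
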